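# Differentially Private E-processes for Arbitrary Nulls: A Golden-Ratio Law for the Worst-Case Price of Anytime Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-process lets an analyst monitor evidence and stop at any time. Under differential privacy, every look at the data appears to need its own share of the privacy budget. We determine how much evidence this costs in the worst case under pure $\varepsilon$-differential privacy ($\varepsilon$-DP) in the central model.

Take any null hypothesis, possibly composite and with dependent data, and one $\varepsilon$-DP e-variable for each sample size $t$, each spending the whole budget. We construct a single $\varepsilon$-DP e-process whose e-power trails theirs by at most $38(\varepsilon t)^{1/\varphi}+\log t+5$, at every time and under every alternative. Here $\varphi$ is the golden ratio. The exponent $1/\varphi=0.618\ldots$ is optimal in the worst case, already among finite families of i.i.d. hypotheses.

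We also characterize the best fixed-sample e-power up to a logarithmic term, through a private analogue of the numeraire. For dominated nulls on a Polish space, the characterization is a projection onto the convex hull of the null in a divergence that combines relative entropy with Hamming transport.

## 1 Introduction

Most hypotheses tested in practice are composite: a mean lies below a threshold, two variables are independent, or a sequence is exchangeable. The data often arrive over time, and the sample size is rarely fixed in advance. E-values handle both features [10, 17].

**Definition 1.1.** An *e-variable* for a set of distributions $\mathcal P$ is a random variable $E\ge0$ with $\mathbb E^P[E]\le1$ for all $P\in\mathcal P$. Its *e-power* against $Q$ is $\mathbb E^Q[\log E]$.

**Definition 1.2.** An adapted sequence $(E_t)_{t\ge1}$ is an *e-process* for $\mathcal P$ if $E_N$ is an e-variable for every finite stopping time $N$.

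Without privacy, passing from the first notion to the second is cheap. If $E_t$ is an e-variable computed from the first $t$ records, then $E_t/(t(t+1))$ is an e-process. So anytime validity costs at most $O(\log t)$ in e-power, whatever the null. Corenflos [4] studies this non-private cost more finely. Now suppose that the records are sensitive.

**Definition 1.3** (see [8]). A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]$ for all events $S$ and all inputs $x,x'$ that differ in one record.

The conversion above fails under privacy. The variables $E_1,E_2,\ldots$ reuse the same records, so their privacy costs accumulate. Dividing the budget among them is expensive, because the optimal e-power can be proportional to $\varepsilon t$.

The closest earlier work is by Jacobsen, Gonzalez, Brown, Fawaz and Ramdas [12]. For a simple i.i.d. null $P$ and a simple i.i.d. alternative $Q$, they show that the optimal private e-power per record tends to
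$$
\mathfrak R_\varepsilon(Q\|P)=\inf_{Q'}\big\{\mathrm{KL}(Q'\|P)+\varepsilon\,\mathrm{TV}(Q',Q)\big\}.\tag{1}
$$
Their e-process attains any prescribed fraction $1/\rho<1$ of this rate after a start-up time. They leave composite hypotheses open. Like the earlier construction of Csillag and Mesquita [5], their process multiplies private e-variables computed on disjoint batches, so it cannot use evidence that is visible only across batches.

The divergence (1) also governs private Bernoulli bandits [1], and clipped likelihood ratios were shown to give order-optimal private tests in [2]. E-values have been studied under local privacy [18] and Gaussian privacy [14]. Without privacy, optimal e-variables and growth rates for general nulls are treated in [10, 15, 16].

We give a private theory for arbitrary nulls. Write $\varphi=(1+\sqrt5)/2$. Our results are as follows.

- **The fixed-sample optimum.** For every null and alternative there is a *private numeraire*. Its e-power $\mathfrak D$ exceeds the optimal $\varepsilon$-DP e-power by at most $1+\log(1+\mathfrak D)$ (Theorem 2.1). For dominated nulls on a Polish space, $\mathfrak D$ has a dual formula that extends (1) (Theorem 2.2).
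- **A universal conversion.** Any sequence of $\varepsilon$-DP e-variables, for any null, can be turned into one $\varepsilon$-DP e-process at a cost of $O((\varepsilon t)^{1/\varphi}+\log(2t))$ in e-power. The guarantee holds on every data sequence (Theorem 3.3).
- **A matching lower bound.** No conversion can guarantee a cost of $o(t^{1/\varphi})$ uniformly over problems, even when the null and alternative are finite families of i.i.d. laws (Theorem 3.1).
- **Optimality at all stopping times.** For each null and alternative, one private e-process competes with all others at every integrable random time, up to a sublinear term (Corollary 3.4). For any i.i.d. null, one private e-process attains the exact optimal rate against every member of a given dominated family of alternatives (Corollary 3.5).

Our mechanism is an infinite-dimensional variant of the $\ell_\infty$ mechanism of Hardt and Talwar [11] and Steinke and Ullman [20]. The lower bound combines the shadow-dataset coupling of [12] with Shamir's secret sharing [19]. Continual release was introduced in [3, 7]. Jain et al. [13] showed that it can cost a polynomial amount of accuracy, by forcing an online algorithm to answer many questions about its early records. We use this idea too.

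### Preliminaries and Notation

Records lie in a measurable space $\mathcal X$, and mechanisms are Markov kernels. A null $\mathcal P$ is any nonempty set of laws on $\mathcal X^n$, or on $\mathcal X^{\mathbb N}$ in the sequential setting. The *i.i.d. null generated by* a family $\mathcal P_0$ on $\mathcal X$ consists of the product laws of its members. A family is *dominated* if its members have densities with respect to one $\sigma$-finite measure.

An *$\varepsilon$-DP e-variable* is an e-variable that is the output of an $\varepsilon$-DP mechanism. Expectations include the mechanism's randomness. We write $d_H$ for Hamming distance, and call $f$ *$\varepsilon$-Lipschitz* if $|f(x)-f(x')|\le\varepsilon d_H(x,x')$. We often use $\varphi^2=\varphi+1$. Standard tools are stated in Appendix A, and the longer proofs are in Appendix B.

## 2 Batch Setting

### 2.1 Characterization by a Private Numeraire

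We first replace randomized mechanisms by deterministic functions.

**Definition 2.1.** A *score* for $\mathcal P$ is a measurable $\varepsilon$-Lipschitz function $f:\mathcal X^n\to\mathbb R$ with $\mathbb E^P[e^f]\le1$ for all $P\in\mathcal P$. Let
$$
\mathfrak D(Q\|\mathcal P)=\sup_{f\text{ a score}}\mathbb E^Q[f].
$$

Every score has $\inf f\le0$, and hence $f\le\varepsilon n$. If $f_k$ are scores and $w_k$ are probability weights, then $\log\sum_kw_ke^{f_k}$ is a score.

A private e-variable $E=\mathcal M(X)$ gives a score. Indeed, $\bar e(x)=\mathbb E[\mathcal M(x)]$ changes by at most a factor $e^\varepsilon$ between neighbors and has null expectation at most one. So either $\log\bar e$ is a score or $\bar e\equiv0$. In both cases,
$$
\mathbb E[\mathcal M(x)]\le e^{f(x)}\quad\text{for some score }f\text{ and all }x.\tag{2}
$$

Conversely, a score gives a private e-variable through the compensated Laplace mechanism [5, 12]. For $\lambda\in[0,1)$ and a standard Laplace variable $Z$, put
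$$
E=(1-\lambda^2)\exp\big(\lambda(f(X)+Z)\big).\tag{3}
$$
This is $\varepsilon$-DP, and $\mathbb E^P[E]=\mathbb E^P[e^{\lambda f}]\le1$. Moreover $\mathbb E[\log E\mid X]\ge\lambda f(X)+\log(1-\lambda)$.

The next theorem is a private counterpart of the numeraire of Larsson, Ramdas and Ruf [15].

**Theorem 2.1.** *For every null $\mathcal P$ and every law $Q$ on $\mathcal X^n$, some score $f^*$ attains $\mathfrak D=\mathfrak D(Q\|\mathcal P)$. Every $\varepsilon$-DP e-variable $E$ for $\mathcal P$ satisfies*
$$
\mathbb E^Q\big[E\,e^{-f^*(X)}\big]\le1.\tag{4}
$$
*Taking the supremum over all such $E$,*
$$
\mathfrak D-\log(1+\mathfrak D)-1\ \le\ \sup_E\mathbb E^Q[\log E]\ \le\ \mathfrak D.
$$

We call $e^{f^*}$ the *private numeraire*. It is a benchmark for private e-variables and is not itself released.

### 2.2 Computing the Optimal Rate

Let $W(Q',Q)$ be the smallest expected Hamming distance over couplings of $Q'$ and $Q$.

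**Theorem 2.2.** *If $\mathcal X$ is Polish and $\mathcal P$ is dominated, then*
$$
\mathfrak D(Q\|\mathcal P)=\inf_{P\in\operatorname{conv}\mathcal P}\ \inf_{Q'}\ \big\{\mathrm{KL}(Q'\|P)+\varepsilon W(Q',Q)\big\}.
$$
*The inequality $\le$ does not require domination.*

For a single $P$, duality formulas of this kind are due to Dupuis and Mao [6]. For convex i.i.d. nulls the formula reduces to one record.

**Corollary 2.3.** *Let $\mathcal X$ be Polish, and let $\mathcal P_0$ be convex and either dominated or weakly compact. For the i.i.d. null $\mathcal P$ that it generates,*
$$
\mathfrak D(Q^n\|\mathcal P)=n\inf_{P\in\mathcal P_0}\mathfrak R_\varepsilon(Q\|P).
$$

This covers, for example, all distributions on $[0,1]$ with mean at most a given value.

## 3 Sequential Setting

A mechanism on $\mathcal X^{\mathbb N}$ is *online* if the law of its first $t$ outputs depends on the input only through $x_{1:t}$.

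**Definition 3.1.** An *$\varepsilon$-DP e-process* is the output sequence $(\widetilde E_t)$ of an online mechanism, such that the entire sequence is $\varepsilon$-DP and is an e-process in its own filtration.

### 3.1 Measuring the Price of Anytime Validity

For general hypotheses, e-power need not grow linearly, so we compare with a benchmark at each time. Let $E_t$ be an $\varepsilon$-DP e-variable computed from $X_{1:t}$, for each $t$. The sequence $(E_t)$ need not be jointly private. The *shortfall* of an $\varepsilon$-DP e-process at time $t$ under $Q$ is
$$
\mathbb E^Q[\log E_t]-\mathbb E^Q[\log\widetilde E_t].
$$
The benchmark is the same for every $Q$ and is already private. The shortfall therefore excludes both the cost of learning the alternative and the cost of a single private release.

### 3.2 Lower Bound on the Shortfall

**Theorem 3.1.** *Fix $\varepsilon>0$ and $t_0\ge1$. There are finite families $\mathcal P_0,\mathcal Q_0$ on a finite alphabet, and $\varepsilon$-DP e-variables $(E_t)$ for the i.i.d. null generated by $\mathcal P_0$, with the following property. For every $\varepsilon$-DP e-process $(\widetilde E_t)$ for this null, there are $Q\in\mathcal Q_0$ and $t\ge t_0$ such that*
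$$
\mathbb E^{Q^t}[\log\widetilde E_t]\le\mathbb E^{Q^t}[\log E_t]-10^{-3}(\varepsilon t)^{1/\varphi}.
$$

The proof shows that accuracy at late times limits the evidence that can be reported at early times. We describe it for $\varepsilon=1$.

We hide $m$ random bits in the alternative. Each bit shifts the available evidence by order $s$, at a time of order $ms$. At that time the bit cannot be determined without the first $s$ records. A process whose shortfall is a small fraction of $s$ must therefore disclose order $m$ bits that depend on those records. Group privacy then forces its e-power at time $s$ to fall short by order $m$.

Now suppose that the shortfall is of order $t^\theta$. We may choose $m$ with $(ms)^\theta\asymp s$, and we obtain $s^\theta\gtrsim m\asymp s^{1/\theta-1}$. Hence $\theta^2+\theta\ge1$, that is, $\theta\ge1/\varphi$. The full proof is in Appendix B.3.

### 3.3 Upper Bound on the Shortfall

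We need to release infinitely many scores. Because they will be exponentiated, the errors must have an upper tail close to $e^{-r}$, which is the tail of a *single* Laplace release with the full budget. The next lemma achieves this by letting all releases share one random radius.

**Lemma 3.2 (Shared radius).** *Let $u_1,u_2,\ldots>0$ satisfy $\sum_j1/u_j\le1/2$, and put*
$$
G(r)=\sum_j\log(1+r/u_j).
$$
*Draw $R\ge0$ with density proportional to $e^{G(r)-r}$, and independently draw $U_1,U_2,\ldots$ i.i.d. uniform on $[-1,1]$. For any $\varepsilon$-Lipschitz functions $F_1,F_2,\ldots$, the entire sequence*
$$
Y_j=F_j(x)+(R+u_j)U_j,\qquad j\ge1,
$$
*is $\varepsilon$-DP. Moreover $\mathbb E[R]\le2$, and $\mathbb E[e^{\min(R,\ell)}]\le(\ell+2)e^{G(\ell)}$ for every $\ell\ge0$.*

*Proof.* We have $G(0)=0$ and $0\le G'\le1/2$. So the normalizing constant of the density lies in $[1,2]$.

Fix $J$, and put $G_J(r)=\sum_{j>J}\log(1+r/u_j)$. Given $R=r$, the density of $Y_j$ equals $1/(2(r+u_j))$ on its support. Up to a constant, this cancels the factor $1+r/u_j$ in $e^{G(r)}$. The density of $Y_{1:J}$ at $y$ is therefore
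$$
C_J\int_{\varrho(x,y)}^\infty e^{G_J(r)-r}\,dr,\qquad \varrho(x,y)=\max_{j\le J}\big(|y_j-F_j(x)|-u_j\big)_+,
$$
where $C_J$ does not depend on $x$ or $y$.

For a neighbor $x'$ we have $\varrho(x',y)\le\varrho(x,y)+\varepsilon$. Since $G_J$ is nondecreasing,
$$
\int_{\varrho(x',y)}^\infty e^{G_J(r)-r}dr\ \ge\ \int_{\varrho(x,y)}^\infty e^{G_J(r+\varepsilon)-r-\varepsilon}dr\ \ge\ e^{-\varepsilon}\int_{\varrho(x,y)}^\infty e^{G_J(r)-r}dr.
$$
This proves the privacy inequality for cylinder events. The monotone class theorem extends it to all events.

The density $g$ of $R$ satisfies $g(r+v)\le e^{-v/2}g(r)$ for $r,v\ge0$. Hence $\Pr[R>v]\le e^{-v/2}$ and $\mathbb E[R]\le2$. Finally,
$$
\mathbb E[e^{\min(R,\ell)}]\le\int_0^\ell e^{G(r)}dr+\int_\ell^\infty e^{G(\ell)-(r-\ell)/2}dr\le(\ell+2)e^{G(\ell)}.\qquad\square
$$

To choose the parameters, take $u_j\asymp j^p$ and space the releases so that $\varepsilon t$ grows by about $u_j$ between them. Then $\varepsilon t\asymp j^{p+1}$, and noise and delay together cost $(\varepsilon t)^{p/(p+1)}$. Scores never exceed $\varepsilon t$, so the compensator costs about $G(\varepsilon t)\asymp(\varepsilon t)^{1/p}$. The two costs balance when $p^2=p+1$.

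> **Algorithm 1: From scores to a private e-process**
>
> **Input:** $\varepsilon>0$; a score $f_t$ on $\mathcal X^t$ for each $t\ge1$; a fixed dummy record $x_*\in\mathcal X$.
>
> 1. Set $u_j=6j^\varphi$. Draw $R,U_1,U_2,\ldots$ as in Lemma 3.2 and keep them secret.
> 2. For $j\ge0$, let $B_j=\{t\ge1: j^{\varphi^2}\le\varepsilon t<(j+1)^{\varphi^2}\}$. For $t\in B_0$, output $\widetilde E_t=1/2$.
> 3. For each $j\ge1$ with $B_j\ne\emptyset$, at time $n_j=\min B_j$ compute
> $$f_t^-=f_t(x_{1:n_j},x_*,\ldots,x_*)-\varepsilon(t-n_j)\quad\text{for }t\in B_j,$$
> $$F_j=\log\Big(\frac12+\frac1{2|B_j|}\sum_{t\in B_j}e^{f_t^-}\Big),\qquad Y_j=F_j+(R+u_j)U_j.$$
> At every $t\in B_j$, output
> $$\widetilde E_t=\exp\Big(\min\big\{Y_j-u_j,\ (j+1)^{\varphi^2}\big\}-3(j+1)^\varphi\Big).$$

**Theorem 3.3.** *Let $\mathcal P$ be any null on $\mathcal X^{\mathbb N}$, and let $(f_t)$ be scores for its marginals. Algorithm 1 is online and $\varepsilon$-DP, and $\mathbb E^P[\sup_t\widetilde E_t]\le1$ for every $P\in\mathcal P$. In particular, its output is an $\varepsilon$-DP e-process. For every input $x$ and every $t\ge1$,*
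$$
\log\widetilde E_t\ \ge\ f_t(x_{1:t})-38(\varepsilon t)^{1/\varphi}-\log(14t)-R.\tag{5}
$$
*Consequently, for any sequence $(E_t)$ of $\varepsilon$-DP e-variables there is one $\varepsilon$-DP e-process such that, for every law $Q$ on $\mathcal X^{\mathbb N}$ and every $t$,*
$$
\mathbb E^Q[\log\widetilde E_t]\ \ge\ \mathbb E^Q[\log E_t]-38(\varepsilon t)^{1/\varphi}-\log t-5.
$$

For each fixed $\varepsilon$, Theorems 3.1 and 3.3 identify the worst-case shortfall as order $t^{1/\varphi}$, with no logarithmic gap. The bound on $\sup_t\widetilde E_t$ also makes the process valid under stopping rules that use information other than its own outputs.

Applying the algorithm to private numeraires gives a process that is nearly optimal whenever it is stopped.

**Corollary 3.4.** *Let $\mathcal P$ be any null and $Q$ any law on $\mathcal X^{\mathbb N}$. There is an $\varepsilon$-DP e-process $(\widetilde E_t)$ such that, for every $\varepsilon$-DP e-process $(E'_t)$ run on the same data and every random time $N\ge1$ with $\bar N=\mathbb E^Q[N]<\infty$,*
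$$
\mathbb E^Q\big[\log(E'_N/\widetilde E_N)\big]\le38(\varepsilon\bar N)^{1/\varphi}+3\log\bar N+6.
$$
*In the setting of Corollary 2.3, the process can be chosen so that every integrable stopping time also satisfies*
$$
\mathbb E^Q[\log\widetilde E_N]\ge\bar N\inf_{P\in\mathcal P_0}\mathfrak R_\varepsilon(Q\|P)-38(\varepsilon\bar N)^{1/\varphi}-\log\bar N-5.
$$

For a simple i.i.d. null, the second bound replaces the competitive ratio $\rho>1$ of [12] by a sublinear additive term. To first order, the alternative need not be known.

**Corollary 3.5.** *Let $\mathcal X$ be Polish, let $\mathcal P$ be the i.i.d. null generated by an arbitrary family, and let $\mathcal Q_0$ be a dominated family on $\mathcal X$. The limit $\mathfrak R_\varepsilon(Q\|\mathcal P)=\lim_t\mathfrak D(Q^t\|\mathcal P)/t$ exists. A single $\varepsilon$-DP e-process satisfies*
$$
\lim_{t\to\infty}\frac1t\,\mathbb E^{Q^t}[\log\widetilde E_t]=\mathfrak R_\varepsilon(Q\|\mathcal P)\qquad\text{for all }Q\in\mathcal Q_0.
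$$
*No sequence of $\varepsilon$-DP e-variables has a larger rate at any $Q$.*

## 4 Conclusion

Under pure differential privacy, sequential testing with e-values reduces to fixed-sample testing for every null, with the same $\varepsilon$ and a sublinear loss. In the worst case that loss has order $t^{1/\varphi}$. The fixed-sample problem reduces in turn to a concave optimization over Lipschitz functions.

The lower bound is a worst-case statement, and its alphabet grows with $t_0$. We do not claim that $1/\varphi$ is the best exponent for particular problems, such as a simple i.i.d. pair. Our upper and lower constants are far apart. Algorithm 1 evaluates each score once, but the private numeraire itself may be hard to compute. Finding the corresponding exponent under approximate differential privacy is a natural next question.

## A Standard tools

**Lemma A.1 (Group privacy [8]).** If $\mathcal M$ is $\varepsilon$-DP and $h\ge0$ is measurable, then $\mathbb E[h(\mathcal M(x))]\le e^{\varepsilon d_H(x,x')}\mathbb E[h(\mathcal M(x'))]$.

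**Lemma A.2 (Donsker–Varadhan inequality).** For bounded measurable $f$, we have $\mathbb E^{Q'}[f]\le\mathrm{KL}(Q'\|P)+\log\mathbb E^P[e^f]$.

**Lemma A.3 (Minimax [9]).** Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $C$ be convex. Suppose that $\Phi:K\times C\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\max_K\inf_C\Phi=\inf_C\max_K\Phi$.

**Lemma A.4 (Kantorovich duality for Hamming cost).** If $\mathcal X$ is Polish, then $\varepsilon W(Q',Q)=\sup_h(\mathbb E^Q[h]-\mathbb E^{Q'}[h])$, where $h$ ranges over Borel $\varepsilon$-Lipschitz functions on $\mathcal X^n$.

*Proof.* The inequality $\ge$ is immediate. The cost $\varepsilon d_H$ is bounded and lower semicontinuous. By [21, Theorem 5.10], $\varepsilon W$ is the supremum of $\mathbb E^Q[v]-\mathbb E^{Q'}[w]$ over bounded continuous $v,w$ with $v(x)-w(y)\le\varepsilon d_H(x,y)$. For such a pair, put $h(x)=\inf_y\{w(y)+\varepsilon d_H(x,y)\}$. This function is $\varepsilon$-Lipschitz and satisfies $v\le h\le w$. It is Borel, because it is the minimum over $S\subseteq[n]$ of the upper semicontinuous functions $\varepsilon|S|+\inf_{y_S}w(y_S,x_{S^c})$. $\square$

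**Lemma A.5 (Polynomial secret sharing [19]).** The values of a uniformly random polynomial of degree less than $k$ over $\mathbb F_q$, at $k$ or fewer distinct points, are independent and uniform.

## B Deferred proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* Take scores $f_k$ with $\mathbb E^Q[f_k]\to\mathfrak D$. Since $0$ is a score, we may assume $\mathbb E^Q[f_k]\ge0$. Then $\inf f_k\le0\le\sup f_k$, so $|f_k|\le\varepsilon n$. The function
$$
\log\frac{e^{f_k}+e^{f_l}}2=\frac{f_k+f_l}2+\log\cosh\frac{f_k-f_l}2
$$
is a score. Hence $\mathbb E^Q[\log\cosh((f_k-f_l)/2)]\to0$ as $k,l\to\infty$, and $(f_k)$ is Cauchy in $Q$-probability.

Pass to a subsequence that converges $Q$-almost surely, and define $f^*=\liminf_kf_k$ at every point. This function is $\varepsilon$-Lipschitz. Fatou's lemma under each $P\in\mathcal P$ shows that it is a score. Bounded convergence gives $\mathbb E^Q[f^*]=\mathfrak D$.

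For any score $f$, the map $w\mapsto\mathbb E^Q[\log((1-w)e^{f^*}+we^f)]$ on $[0,1]$ is maximized at $0$. Both scores are bounded, so we may differentiate at $0$ and obtain $\mathbb E^Q[e^{f-f^*}]\le1$. With (2), this proves (4).

Jensen's inequality applied to (4) gives $\mathbb E^Q[\log E]\le\mathfrak D$. For the lower bound, use (3) with $f=f^*$ and $\lambda=\mathfrak D/(1+\mathfrak D)$. $\square$

*Proof of Theorem 2.2.* For a score $f$, any $P\in\operatorname{conv}\mathcal P$ and any $Q'$, Lemma A.2 gives
$$
\mathbb E^Q[f]\le\mathbb E^{Q'}[f]+\varepsilon W(Q',Q)\le\mathrm{KL}(Q'\|P)+\varepsilon W(Q',Q).
$$

For the reverse inequality, let $\nu$ be a probability measure that dominates $Q$ and $\mathcal P$. Let $K\subset L^2(\nu)$ consist of the classes of $\varepsilon$-Lipschitz functions with values in $[0,\varepsilon n]$. This set is convex and bounded. It is also closed, because a convergent sequence has an almost everywhere convergent subsequence, whose pointwise lower limit is $\varepsilon$-Lipschitz. So $K$ is weakly compact.

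Put $\Phi(f,P)=\mathbb E^Q[f]-\log\mathbb E^P[e^f]$, which is convex in $P$. As a function of $f\in K$ it is concave and, by bounded convergence, norm continuous. It is therefore weakly upper semicontinuous. Adding a constant to $f$ does not change $\Phi$, so Lemma A.3 gives
$$
\mathfrak D(Q\|\mathcal P)=\max_{f\in K}\inf_{P\in\operatorname{conv}\mathcal P}\Phi(f,P)=\inf_{P\in\operatorname{conv}\mathcal P}\max_{f\in K}\Phi(f,P).
$$

Fix $P$, let $f$ attain the inner maximum, and define $dQ'\propto e^f\,dP$. Differentiating in the direction of any $h\in K$ gives
$$
\mathbb E^Q[h]-\mathbb E^{Q'}[h]\le\mathbb E^Q[f]-\mathbb E^{Q'}[f].
$$
By Lemma A.4, the right side equals $\varepsilon W(Q',Q)$. Also $\mathrm{KL}(Q'\|P)=\mathbb E^{Q'}[f]-\log\mathbb E^P[e^f]$. Hence $\Phi(f,P)=\mathrm{KL}(Q'\|P)+\varepsilon W(Q',Q)$. $\square$

*Proof of Corollary 2.3.* The upper bound follows from the inequality $\le$ in Theorem 2.2, using product laws and product couplings. If $f$ is a score for one record, then $\sum_if(x_i)$ is a score for $n$ records. It therefore suffices to prove the lower bound for $n=1$, where $W=\mathrm{TV}$.

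The dominated case is Theorem 2.2. In the weakly compact case, let $C$ be the set of continuous functions $\mathcal X\to[0,\varepsilon]$. Lemma A.3, applied to $-\Phi$ with $\mathcal P_0$ as the compact set, gives
$$
\mathfrak D(Q\|\mathcal P_0)\ge\sup_{f\in C}\min_{P\in\mathcal P_0}\Phi(f,P)=\min_{P\in\mathcal P_0}\sup_{f\in C}\Phi(f,P).
$$
Every measurable function $\mathcal X\to[0,\varepsilon]$ is an $L^1(P+Q)$ limit of members of $C$. So the last supremum equals $\mathfrak D(Q\|\{P\})$, which is $\mathfrak R_\varepsilon(Q\|P)$ by Theorem 2.2. $\square$

### B.2 Proofs for Section 3.3

*Proof of Theorem 3.3.* Consider $j\ge1$ with $B_j\neq\emptyset$, and write $\ell_j=(j+1)^{\varphi^2}$. For $t\in B_j$, the Lipschitz property gives
$$
f_t(x_{1:t})-2\varepsilon(t-n_j)\le f_t^-\le f_t(x_{1:t}).\tag{6}
$$
So $f_t^-$ and $F_j$ are scores that depend only on $x_{1:n_j}$. In particular, the algorithm is online and $-1\le F_j\le\varepsilon n_j\le\ell_j$.

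**Privacy.** We have $\sum_j1/u_j\le(1+\varphi)/6<1/2$. The outputs are functions of $(Y_j)$, so Lemma 3.2 applies.

**Validity.** Comparison with an integral gives
$$
G(r)\le\int_0^\infty\log\Big(1+\frac r{6v^\varphi}\Big)dv=\frac\pi{\sin(\pi/\varphi)}\Big(\frac r6\Big)^{1/\varphi}\le1.2\,r^{1/\varphi}.
$$
Put $z=(j+1)^\varphi$, so that $z\ge3$ and $\ell_j^{1/\varphi}=z$. Since $Y_j-u_j\le F_j+R$ and $F_j\ge-1$,
$$
\log\widetilde E_{n_j}\le F_j+\min(R,\ell_j+1)-3z.
$$
The radius is independent of the data. Lemma 3.2 therefore gives, for $P\in\mathcal P$,
$$
\mathbb E^P[\widetilde E_{n_j}]\le(\ell_j+3)\exp\big(1.2(z+1)-3z\big).
$$
Using $\ell_j+3\le1.5\,\ell_j$, $j+2\le1.5(j+1)$ and $\log z\le z/e$, we find
$$
\log\big[(\ell_j+3)(j+1)(j+2)\big]\le\log2.25+\frac{\varphi^2+2}\varphi\log z\le0.82+1.06z.
$$
Since $2.02+2.26z\le3z$ for $z\ge3$, it follows that $\mathbb E^P[\widetilde E_{n_j}]\le1/((j+1)(j+2))$. The output is constant on each block, so
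$$
\mathbb E^P\Big[\sup_t\widetilde E_t\Big]\le\frac12+\sum_{j\ge1}\frac1{(j+1)(j+2)}=1.
$$

**E-power.** For $t\in B_0$ we have $f_t\le\varepsilon t<1$, and (5) holds because $2e<14$.

Now let $t\in B_j$ with $j\ge1$. The mean value theorem gives $\varepsilon(t-n_j)\le\varphi^2(j+1)^\varphi$. Every element of $B_j$ is less than $2^{\varphi^2}t<7t$, so $|B_j|\le7t$. By (6),
$$
F_j\ge f_t(x_{1:t})-2\varphi^2(j+1)^\varphi-\log(14t).
$$
Also $\min\{Y_j-u_j,\ell_j\}\ge F_j-R-12j^\varphi$. Finally,
$$
(2\varphi^2+3)(j+1)^\varphi+12j^\varphi\le\big((2\varphi^2+3)2^\varphi+12\big)j^\varphi\le38(\varepsilon t)^{1/\varphi}.
$$
Together these prove (5).

For the last claim, take the scores $f_t$ that (2) assigns to $E_t$. Jensen's inequality gives $\mathbb E^Q[\log E_t]\le\mathbb E^Q[f_t]$. Take expectations in (5) and use $\log14+\mathbb E[R]<5$. $\square$

*Proof of Corollary 3.4.* Run Algorithm 1 on the optimal scores $f_t^*$ of Theorem 2.1. Put
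$$
V=\sup_t\frac{E'_t\,e^{-f^*_t(X_{1:t})}}{t(t+1)}.
$$
Summing (4) over $t$ gives $\mathbb E^Q[V]\le1$, so $\mathbb E^Q[\log V]\le0$. By (5), simultaneously for all $t$,
$$
\log(E'_t/\widetilde E_t)\le\log V+R+38(\varepsilon t)^{1/\varphi}+3\log t+\log28.
$$
Set $t=N$, take expectations, and apply Jensen's inequality to the concave terms.

In the setting of Corollary 2.3 we may take $f_t^*=\sum_{i\le t}f_1^*(x_i)$. The second claim then follows from (5), Wald's equation and Jensen's inequality. $\square$

*Proof of Corollary 3.5.* Under an i.i.d. null, the sum of scores on disjoint blocks is a score. So $\mathfrak D(Q^t\|\mathcal P)$ is superadditive in $t$. It is at most $\varepsilon t$, and the limit exists by Fekete's lemma. The upper bound on the rate follows from Theorem 2.1.

A dominated family on a Polish space has a countable subset $\{Q_k\}_{k\ge1}$ that is dense in total variation. Let $f_{t,k}$ be an optimal score against $Q_k^t$, and put $f_t=\log\sum_k2^{-k}e^{f_{t,k}}$. The expectations of any score under $Q^t$ and $Q_k^t$ differ by at most $\varepsilon t\,\mathrm{TV}(Q,Q_k)$. Hence
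$$
\mathbb E^{Q^t}[f_t]\ge\mathfrak D(Q^t\|\mathcal P)-2\varepsilon t\,\mathrm{TV}(Q,Q_k)-k\log2.
$$
Apply (5), divide by $t$, let $t\to\infty$, and then let $Q_k$ approach $Q$. $\square$

### B.3 Proof of Theorem 3.1

Fix $\varepsilon$ and let $m$ be a large integer. All asymptotic notation refers to $m\to\infty$.

**Parameters.** Let $\Delta$ be the smallest multiple of $m$ with $\varepsilon\Delta\ge m^\varphi$. For large $m$ we have $\varepsilon\Delta\le2m^\varphi$. Put $I=\{m+1,\ldots,2m\}$ and $I_0=I\cup\{0\}$, and define
$$
s=12\Delta,\qquad \rho_0=\frac23,\qquad \rho_i=\frac m{3i},\quad t_i=\frac{3i(i+1)\Delta}m\quad(i\in I),\qquad T=t_{2m}.
$$
For $i\in I$ we have $\rho_i\in[1/6,1/3]$ and
$$
\rho_it_i=(i+1)\Delta,\qquad \rho_jt_i\le i\Delta\quad\text{for }j\in I,\ j>i.\tag{7}
$$
For large $m$ we also have $t_0\le s<t_{m+1}$ and $T\le13m\Delta$. Therefore
$$
(\varepsilon s)^{1/\varphi}\le8m,\qquad(\varepsilon T)^{1/\varphi}\le8m^\varphi\le8\varepsilon\Delta.\tag{8}
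$$

**The hypotheses.** Choose a prime $q\ge e^{\varepsilon T}(T^2+2^T)$. Choose a finite set $\Omega$ of labels with subsets $S_i$ of relative size $\rho_i$ for $i\in I_0$, such that $S_0$ is disjoint from all the others. A record is a tuple $(\omega,\xi,(y_i)_{i\in I_0})$. It consists of a label $\omega\in\Omega$, a location $\xi\in\mathbb F_q$ and shares $y_i\in\mathbb F_q$.

For each tuple $p=(p_i)_{i\in I_0}$ of polynomials over $\mathbb F_q$ of degree less than $T$, define two kinds of distribution.

- Under $Q_p$, the label and location are independent and uniform. The share $y_i$ equals $p_i(\xi)$ if $\omega\in S_i$, and equals $0$ otherwise.
- For $i\in I_0$, the law $P_{i,p}$ is obtained by conditioning $Q_p$ on $\omega\in S_i$ and replacing $y_i$ by an independent uniform element of $\mathbb F_q$.

Let $\mathcal Q_0=\{Q_p\}$ and $\mathcal P_0=\{P_{i,p}\}$. Note that $P_{i,p}$ does not depend on $p_i$, and $P_{0,p}$ does not depend on $p$ at all.

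**The prior.** Draw independent fair bits $(b_i)_{i\in I}$. Put $k_i=(i+b_i)\Delta$ for $i\in I$, and $k_0=s$. Given the bits, draw the $p_i$ independently, each uniform among polynomials of degree less than $k_i$. Then draw the records i.i.d. from $Q_p$. Unmarked probabilities and expectations below refer to this experiment.

Let $N_i(t)$ count the labels in $S_i$ among the first $t$ records, and put
$$
D_t=\max_{i\in I_0}\min\{N_i(t),k_i\}.
$$
Let $\mathcal G$ be the event that the first $T$ locations are distinct and that $|N_i(t)-\rho_it|\le\Delta/100$ for all $i\in I_0$ and all $t\in\{s\}\cup\{t_j:j\in I\}$. This event depends only on labels and locations. Hoeffding's inequality gives
$$
\Pr[\mathcal G^c]\le T^2/q+2(m+1)^2e^{-\Delta/(65000m)}.
$$
Since $\Delta/m\ge m^{1/\varphi}/\varepsilon$, it follows that
$$
(\varepsilon T+m+1)\Pr[\mathcal G^c]=o(1).\tag{9}
$$

On $\mathcal G$, the following hold for every $i\in I$:
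$$
D_s=N_0(s),\qquad D_{t_i}\le k_i+\frac\Delta{100},\qquad \min\{N_i(t_i),k_i\}\ge k_i-\frac\Delta{100},\tag{10}
$$
$$
N_i(t_i)-N_i(s)\le i\Delta.\tag{11}
$$
The first statement in (10) holds because $k_0=s$ and $\rho_0\ge\rho_i+1/3$. For the second, use $k_j\le i\Delta\le k_i$ when $j<i$, and use (7) when $j>i$. The third follows from (7). Inequality (11) follows from (7) and $\rho_is\ge2\Delta$.

**Step 1: the benchmark.** Given a dataset, call a set of positions *$i$-generic* if

- all its labels lie in $S_i$, and
- for every $k\ge1$, no $k+1$ of its pairs $(\xi,y_i)$ lie on the graph of a polynomial of degree less than $k$.

Let $h_t(x_{1:t})$ be the largest size of a set that is $i$-generic for some $i\in I_0$. Subsets of generic sets are generic, so $h_t$ is $1$-Lipschitz.

Let $t\le T$. Under $P_{i,p}^t$, any $k+1$ pairs with distinct locations lie on such a graph with probability $1/q$. So $h_t=t$ except with probability at most $(T^2+2^T)/q\le e^{-\varepsilon T}$. It follows that $f_t=\varepsilon(t-h_t)-\log2$ is a score.

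Define $E_t$ by (3), with this score and $\lambda=\varepsilon T/(1+\varepsilon T)$. For $t>T$ put $E_t=1$. In the prior experiment, an $i$-generic set has at most $\min\{N_i(t),k_i\}$ elements, so $h_t\le D_t$. Thus
$$
\mathbb E[\log E_t]\ge\varepsilon\,\mathbb E[t-D_t]-O(\log m)\qquad(t\le T).\tag{12}
$$

Suppose that an $\varepsilon$-DP e-process violates the conclusion of the theorem, and write $\Lambda_t=\log\widetilde E_t$. Its shortfall is then less than $10^{-3}(\varepsilon t)^{1/\varphi}$ under every $Q_p$ at every $t\ge t_0$. Average over the prior, and use (8), (9), (10) and (12). This gives
$$
\mathbb E[\Lambda_s]\ge\frac{\varepsilon s}3-(0.008+o(1))m,\tag{13}
$$
$$
\mathbb E\big[\Lambda_{t_i}-\varepsilon(t_i-k_i)\big]\ge-(0.018+o(1))\varepsilon\Delta\qquad(i\in I).\tag{14}
$$
By (2), $\mathbb E[\widetilde E_t\mid X]\le e^{\varepsilon t}$. Hence we also have
$$
\mathbb E[(\Lambda_t)_+\mid X]\le\log(1+e^{\varepsilon t})\le\varepsilon t+1.\tag{15}
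$$

**Step 2: shadow datasets.** Fix $i\in I_0$ and $t\le T$. Form $X^{i,t}$ from $X_{1:t}$ as follows. Keep the first $\min\{N_i(t),k_i\}$ records whose labels lie in $S_i$, and replace every other record by an independent draw from $P_{i,p}$.

Condition on the bits, on $(p_j)_{j\ne i}$, and on the set of positions whose labels lie in $S_i$. The kept records then have independent uniform labels in $S_i$ and independent uniform locations. Whenever these locations are distinct, their shares $y_i$ are independent and uniform by Lemma A.5. So the conditional law of $X^{i,t}$, restricted to the event $\mathcal G$, is at most $P_{i,p}^t$ as a measure.

Let $\bar e_t(x)$ be the mean of $\widetilde E_t$ on input $x$. Validity under $P_{i,p}^t$ gives
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\bar e_t(X^{i,t})\big]\le1.\tag{16}
$$
Group privacy then gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\big(\Lambda_t-\varepsilon(t-\min\{N_i(t),k_i\})\big)\Big]\le1.\tag{17}
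$$

**Step 3: the late outputs reveal the bits.** For $i\in I$, put $A_i=\Lambda_{t_i}-\varepsilon(t_i-k_i)$. By (10) and (17),
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{A_i-\varepsilon\Delta/100}\big]\le1.
$$
On $\mathcal G$ use the inequality $v_+\le e^v$. On $\mathcal G^c$ use $A_i\le\Lambda_{t_i}$, together with (9) and (15). We obtain
$$
\mathbb E[(A_i)_+]\le\varepsilon\Delta/100+1+o(1).
$$
With (14), this gives for large $m$
$$
\mathbb E|A_i|=2\mathbb E[(A_i)_+]-\mathbb E[A_i]\le(0.038+o(1))\varepsilon\Delta\le\varepsilon\Delta/20.
$$
Define the guess
$$
\hat b_i=\mathbf 1\big\{\Lambda_{t_i}\le\varepsilon\big(t_i-(i+\tfrac12)\Delta\big)\big\}.
$$
It equals $b_i$ whenever $|A_i|<\varepsilon\Delta/2$. By Markov's inequality, $\Pr[\hat b_i\ne b_i]\le1/10$.

Let $\beta_i=3/2$ if $\hat b_i=b_i$ and $\beta_i=1/2$ otherwise, and put $\Pi=\prod_{i\in I}\beta_i$. Then
$$
\mathbb E[\log\Pi]\ge m\big(0.9\log\tfrac32-0.1\log2\big)\ge m/4.\tag{18}
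$$

**Step 4: revealing the bits limits the early e-power.** Let $X'$ be the stream obtained from $X$ by replacing $X_{1:s}$ with $X^{0,s}$. It differs from $X$ in at most $s-N_0(s)$ records. Use primes for quantities computed from a run of the mechanism on $X'$, with the same bits $b_i$.

For fixed bits, $\widetilde E_s\Pi$ is a nonnegative function of the output sequence. Apply group privacy to the whole sequence, conditionally on $X$, $X'$ and the bits:
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\,e^{-\varepsilon(s-N_0(s))}\,\widetilde E_s\Pi\Big]\le\mathbb E\big[\mathbf 1_{\mathcal G}\,\widetilde E'_s\Pi'\big].\tag{19}
$$

We claim that the right side is at most one. For $i\in I$, let $\mathcal H_i$ be the $\sigma$-field generated by

- all labels and locations of $X$;
- the records $X'_{1:t_i}$ and the outputs $\widetilde E'_{1:t_i}$;
- the bits $b_j$ with $j<i$.

The first $s$ records of $X'$ have labels in $S_0$ and do not involve $(b_i,p_i)$. On $\mathcal G$, inequality (11) shows that $X'_{1:t_i}$ involves $(b_i,p_i)$ only through the values of $p_i$ at $i\Delta$ or fewer distinct locations. By Lemma A.5, these values are independent and uniform for either value of $b_i$. The other polynomials and bits are independent of $(b_i,p_i)$. Because the mechanism is online, $\widetilde E'_{1:t_i}$ is conditionally independent of the rest of the experiment given $X'_{1:t_i}$.

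Hence, on $\mathcal G$, the bit $b_i$ is uniform given $\mathcal H_i$. The guess $\hat b'_i$ is $\mathcal H_i$-measurable, so $\mathbb E[\beta'_i\mid\mathcal H_i]=1$ on $\mathcal G$. The variables $\mathbf 1_{\mathcal G}$, $\widetilde E'_s$ and $\beta'_j$ for $j<i$ are also $\mathcal H_i$-measurable. We may therefore remove the factors $\beta'_{2m},\ldots,\beta'_{m+1}$ one at a time. By (16),
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\widetilde E'_s\Pi'\big]=\mathbb E\big[\mathbf 1_{\mathcal G}\,\bar e_s(X^{0,s})\big]\le1,
$$
which proves the claim.

Finally, put $\Xi=\Lambda_s-\varepsilon(s-N_0(s))+\log\Pi$. By (19) and the claim, $\mathbb E[\mathbf 1_{\mathcal G}\Xi]\le\mathbb E[\mathbf 1_{\mathcal G}e^\Xi]\le1$. By (9), (15) and $\log\Pi\le m$, we have $\mathbb E[\mathbf 1_{\mathcal G^c}\Xi]\le o(1)$. Since $\mathbb E[N_0(s)]=2s/3$, inequality (18) yields
$$
\mathbb E[\Lambda_s]\le\frac{\varepsilon s}3-\frac m4+1+o(1).
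$$
For large $m$ this contradicts (13). None of the error terms depends on the e-process, so one choice of $m$ works for all of them. $\square$
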